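# A Renewal Theorem for Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the increments, for large $t$, of the solution of the non-linear renewal equation

$$f(x,t)=\operatorname*{Sup}_{q}\Big[b(x,q)+\int f(y,t-s)\,K(x,q;dy,ds)\Big],\quad t\ge 0, \tag{1}$$
$$f(x,t)=c(x,t),\quad t<0 .$$

Here $x$ is the state of a system and $t$ is the time remaining. The decision $q$ yields the return $b(x,q)$ and starts an operation which lasts a random time $s$ and ends in a random state $y$.

Bellman [2] wrote down three relations of this kind. Two have $s\equiv1$, with a finite set or an interval of states. The third has a single state and integer durations:

$$u_N=\operatorname*{Max}_q\Big[b(q)+\sum_i a_i(q)u_{N-i}\Big]. \tag{2}$$

He established linear growth for the first, with positive transition probabilities, and named the linear theory as the standard for a complete treatment. The central fact of that theory is the renewal theorem of Erdős, Feller and Pollard [8] and Blackwell [4]. With one state, one decision, $b=1$, $c=0$, and non-lattice durations of mean $\mu\le\infty$, it asserts that $f(t+h)-f(t)\to h/\mu$. Kesten [11], Shurenkov [17] and Alsmeyer [1] extended it to uncontrolled Markov chains.

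We shall prove the renewal theorem for (1). Let the returns be bounded and non-negative, with $c=0$. Let the durations be tight, not concentrated near zero, and non-lattice, in each case uniformly over the decisions. Let the states be finite in number, or the transition densities uniformly integrable. Then $f(x,t+h)-f(x,t)\to hg(x)$ for some function $g$. No moment of the durations is assumed finite. No compactness or continuity in $q$ is required, and the system need not be interlinked. For the minimization of costs the same is true under a first moment condition, which cannot be omitted.

The closest earlier results restrict the durations. For finitely many states and decisions, Schweitzer and Federgruen [15] determined the asymptotic behavior when $s\equiv1$; see [12] for recent rates. Lembersky [13] treated continuous-time chains. For $s\equiv1$, finitely many states and arbitrary decisions, Renault [14] proved that $f/t$ converges. General durations were introduced by Jewell [10], and the associated stationary equations were solved in [5] and [16]. A one-state problem is studied in [6]. We know of no earlier renewal theorem for the optimal return with general durations and general decision sets.

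The difficulty is that the optimal decision depends on the time remaining, so that the decision epochs do not form a Markov renewal process. Indeed, we shall show that the optimal probability of an epoch at time $N$ need not converge, even with two decisions. Our proof rests instead on the observation that the whole function $h\mapsto f(x,t+h)-f(x,t)$ is a supermartingale along an optimal path, away from the end of the period. The way we use this is modelled on Feller's proof of the linear theorem [9] and on the martingale proof of the Choquet–Deny theorem [7]. The existence of $g$ is obtained by adapting Renault's argument.

**2. Statement of Results.** Time runs over a group $\mathbb T$, which is either $\mathbb R$ or $\mathbb Z$. The states and the decisions form Borel spaces $X$ and $Q$. The functions $b,c$ are Borel, and $K$ is a Borel probability kernel into $X\times\{s\in\mathbb T:s\ge0\}$. We assume throughout that

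$$\begin{aligned}
&\text{a. } b \text{ and } c \text{ are bounded; if } \mathbb T=\mathbb R, \text{ then } c=0 \text{ and } b \text{ does not change sign},\\
&\text{b. for some } \delta>0,\quad K(x,q;\,s\ge\delta)\ge\delta \quad\text{for all } x,q,\\
&\text{c. } G(u)=\sup_{x,q}K(x,q;\,s>u)\to0\quad\text{as } u\to\infty .
\end{aligned}\tag{1}$$

The case $b\le0$ is the minimization of costs. For finite $X$ and $Q$, condition (1c) is automatic, and (1b) says only that no duration is identically zero.

A *policy* $\pi$ chooses each decision as a universally measurable function of the past. Together with an initial state $x$, it generates states $X_0=x,X_1,\dots$, decisions $q_0,q_1,\dots$, and epochs $0=S_0\le S_1\le\cdots$.

We call the process *lattice* if there is a proper subgroup $\lambda\mathbb Z$ of $\mathbb T$, $\lambda>0$, with the following property. For every $\varepsilon>0$ and every integer $L$, there are an initial state, a policy, and a universally measurable $\theta:X\to\mathbb T$ such that

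$$P\big[\operatorname{dist}(S_n-\theta(X_n),\lambda\mathbb Z)\le\varepsilon\ \text{ for } 0\le n\le L\big]\ge1-\varepsilon. \tag{2}$$

Otherwise it is *non-lattice*. This is a uniform version of the condition of [17], and is the classical condition for a single distribution. For finite $X$ and $Q$, the process is non-lattice exactly when no stationary policy has a lattice recurrent class (§9).

Finally, we say that the process is *majorized* if there are a probability measure $\nu$ on $X$ and an integer $k\ge1$ such that

$$\sup_{x,\pi}P[X_k\in B]\to0\quad\text{as }\nu(B)\to0. \tag{3}$$

This holds whenever $X$ is finite, and whenever the next state has a uniformly bounded density with respect to some $\nu$. It implies no communication between states.

Our main result is the following.

**Theorem 1.** *Assume (1). Let the process be non-lattice and majorized, and suppose that either $b\ge0$ or $\int_0^\infty G(u)\,du<\infty$. Then $g(x)=\lim_{t\to\infty} f(x,t)/t$ exists, and*

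$$f(x,t+h)-f(x,t)\to h\,g(x),\qquad t\to\infty, \tag{4}$$

*uniformly in $x$ and in $h$ from bounded subsets of $\mathbb T$.*

The principal step holds on every state space, without majorization or moments. It says that the optimal return is asymptotically convex in the time remaining.

**Theorem 2.** *Assume (1), and let the process be non-lattice. Given $\varepsilon,H>0$, there is a $t_0$ such that for each $x$ and each $t\ge t_0$ some number $\sigma$ satisfies*

$$f(x,t+h)\ge f(x,t)+\sigma h-\varepsilon\qquad\text{for all } h\in\mathbb T,\ |h|\le H. \tag{5}$$

For finitely many states we also obtain the next term.

**Theorem 3.** *Assume (1). Let $X$ be finite, let the process be non-lattice, and let $\int_0^\infty uG(u)\,du<\infty$. If $f(x,t)-tg(x)$ is bounded for $x\in X$, $t\ge0$, then for some function $w$*

$$f(x,t)=tg(x)+w(x)+o(1). \tag{6}$$

*The boundedness holds whenever $Q$ is finite. If $b=0$, the moment condition may be weakened to $\int_0^\infty G(u)\,du<\infty$.*

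The original form of the theorem of [8] says that the probability of an epoch at time $N$ converges, whatever the mean. By Theorem 3, the maximal such probability converges when one chooses among finitely many aperiodic distributions with finite means. For infinite means this form of the theorem fails, although (4) remains true.

**Theorem 4.** *For each $\varepsilon>0$ there are two distributions $\{a_i(q)\}$, $q=1,2$, on the positive integers, with $a_1(q)\ge\frac12$ and infinite means, such that the solution of*

$$u_0=1,\qquad u_N=\operatorname*{Max}_{q=1,2}\sum_{i=1}^N a_i(q)u_{N-i} \tag{7}$$

*has $\liminf u_N=0$ and $\limsup u_N>1-\varepsilon$.*

**3. Preliminaries on Policies.** Write $b_n=b(X_n,q_n)$, $\beta=\sup|b|$, and $N(t)=\min\{n:S_n>t\}$.

Of the operations which start in an interval of length $\ell$, at most $1+\ell/\delta$ last $\delta$ or more. Each does so with conditional probability at least $\delta$. Hence the expected number of epochs in the interval is at most $(1+\ell/\delta)/\delta$, and $N(t)$ has a geometric tail, uniformly in $x$ and $\pi$. Put

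$$R^\pi(x,t)=E\Big[\sum_{n<N(t)}b_n+c\big(X_{N(t)},t-S_{N(t)}\big)\Big],\qquad f=\sup_\pi R^\pi. \tag{1}$$

By the tail bound, $f$ is the limit of the optimal returns for finitely many stages, uniformly for $t$ bounded above. The standard theory [3, Chapters 7 and 8] therefore gives three facts. The function $f$ is upper semianalytic, hence universally measurable. It is the unique such solution of (1.1) which is bounded for $t$ bounded above. The supremum in (1.1) is attained to within any given positive amount by a universally measurable choice of $q$.

The bound on the number of epochs gives a constant $C$ such that

$$|f(x,t)|\le C(1+t^+),\qquad |f(x,t)-f(x,u)|\le C(1+|t^+-u^+|). \tag{2}$$

We take $C$ so large that these inequalities hold also for every $R^\pi$, and that the expected number of epochs in a unit interval is at most $C$. When $c=0$ and $b$ has one sign, $f$ is monotone in $t$.

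By (1.1), the return already earned plus the value of $f$ at the current position is a supermartingale up to stage $N(t)$. Optional stopping gives

$$R^\pi(x,t)\le E\Big[\sum_{n<\tau}b_n1_{\{S_n\le t\}}+f(X_\tau,t-S_\tau)\Big]\le f(x,t) \tag{3}$$

for every stopping time $\tau\le N(t)$. If $c=0$, it holds for every finite stopping time.

We need two estimates for the durations. First,

$$P[S_n>u]\le nG(u/n), \tag{4}$$

so that the duration of a fixed number of operations is tight, uniformly in $x$ and $\pi$. Second, on classifying the last epoch not later than $u$ by the unit interval containing it, we find for $u,v\ge0$

$$P[S_{N(u)}-u>v]\le C\sum_{l=0}^\infty G(l+v). \tag{5}$$

Thus the overshoots $S_{N(u)}-u$, for all $u,x,\pi$, form a tight family if $\int G<\infty$. They form a uniformly integrable family if $\int uG(u)\,du<\infty$.

**4. Proof of Theorem 2.** Define the *profile* at $(x,t)$ by

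$$p_{x,t}(h)=f(x,t+h)-f(x,t),\qquad h\in\mathbb T .$$

Let $\mathcal P$ be the set of functions $p$ on $\mathbb T$ with $p(0)=0$ and $|p(h)|\le C_h:=C(1+|h|)$, which are also monotone if $\mathbb T=\mathbb R$. Every profile lies in $\mathcal P$. We use the norm

$$\|p\|^2=\int_{\mathbb T}p(h)^2e^{-|h|}\,dh,$$

the integral being a sum if $\mathbb T=\mathbb Z$. By Helly's selection theorem, or the diagonal process, together with dominated convergence, $\mathcal P$ is compact in this norm.

Let $\mathcal L$ be the set of functions $\sigma h$ with $|\sigma|\le C$. If $p\in\mathcal P$ is close in norm to a member of $\mathcal L$, it is uniformly close to it on any prescribed bounded set. This is clear for $\mathbb Z$. For $\mathbb R$, monotonicity shows that a discrepancy $\varepsilon$ at one point entails a discrepancy $\varepsilon/2$ on an adjacent interval of length $\varepsilon/2C$.

For a process started at $x$ with time $t$ remaining, write $p_n=p_{X_n,\,t-S_n}$. We first show that a profile which is not nearly linear must change under every policy.

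**Lemma.** *Let the process be non-lattice. For each $\rho>0$ there are $L$ and $\eta>0$ such that, whenever $\operatorname{dist}(p_{x,t},\mathcal L)\ge\rho$, every policy satisfies*

$$\sum_{n<L}E\|p_{n+1}-p_n\|^2\ge\eta. \tag{1}$$

*Proof.* Suppose not, and take $x_j,t_j,\pi_j$ violating the assertion with $L=j$ and $\eta=1/j$. Along a subsequence, $p_{x_j,t_j}\to p^*\in\mathcal P$, where $\operatorname{dist}(p^*,\mathcal L)\ge\rho$. For each fixed $L$ we then have

$$\max_{n\le L}\|p_n-p^*\|\to0\quad\text{in probability as } j\to\infty. \tag{2}$$

Let $[p]$ denote the distance in norm from $p$ to the constant functions. Translation is continuous in our norm, and $[p(\cdot+u)]\le e^{|u|/2}[p]$. Hence

$$\psi(u)=[p^*(\cdot+u)-p^*]$$

is continuous, and its zeros form a closed subgroup $\Lambda$ of $\mathbb T$.

Suppose that $\Lambda=\mathbb T$. Then $p^*(\cdot+u)-p^*$ is almost everywhere a constant. This constant is additive and continuous in $u$, and so equals $\sigma u$. It follows that $p^*(h)-\sigma h$ is almost everywhere constant. Since $p^*(0)=0$, and $p^*$ is monotone if $\mathbb T=\mathbb R$, we get $p^*\in\mathcal L$, which is excluded. Thus $\Lambda$ lies in a proper subgroup $\lambda\mathbb Z$ with $\lambda>0$.

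We now verify (2.2) for this $\lambda$. Let $\varepsilon$ and $L$ be given. By (3.4), choose $B$ so that $P[S_L\ge B]\le\varepsilon/2$ for all initial states and policies. By continuity, choose $\gamma>0$ so that

$$|u|\le B+1,\quad \psi(u)\le(1+e^{(B+1)/2})\gamma\qquad\text{imply}\qquad\operatorname{dist}(u,\Lambda)\le\varepsilon. \tag{3}$$

For each state $y$ put

$$A_y=\{s\in\mathbb T:\ -1<s<B,\ \ [f(y,t_j-s+\cdot)-p^*]<\gamma\}.$$

This set is open in $\mathbb T$. Let $\theta(y)$ be its first rational point in a fixed enumeration, or $0$ if it is empty. Then $\theta$ is universally measurable.

Let $s,s'\in A_y$. Translate the inequality for $s$ by $u=s-s'$ and compare it with the inequality for $s'$. This gives $\psi(u)\le(1+e^{|u|/2})\gamma$. By (3), every point of $A_y$ is within $\varepsilon$ of $\theta(y)+\lambda\mathbb Z$.

For large $j$, (2) shows that with probability at least $1-\varepsilon$ we have $S_n\in A_{X_n}$ for all $n\le L$. Hence the process is lattice, a contradiction. ∎

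We next show that along a nearly optimal path the total change of the profile is bounded. Start at $(x,t)$ with $t$ large. As long as the remaining time is non-negative, use a decision attaining the supremum in (1.1) to within $1/t$.

If $t-S_n\ge|h|$, the decision $q_n$ is nearly optimal with time $t-S_n$ remaining, and is available with time $t-S_n+h$ remaining. On subtracting the two relations, the return $b_n$ cancels. With $\mathcal F_n$ denoting the history up to stage $n$, we obtain

$$E[p_{n+1}(h)-p_n(h)\mid\mathcal F_n]\le e_n(h):=1/t+2C_h1_{\{S_n>t-|h|\}}. \tag{4}$$

By (3.4), $Ee_n(h)\to0$ as $t\to\infty$ for each fixed $n$, uniformly in $x$ and in bounded $h$.

Put $W_n=C_h-p_n(h)$, so that $0\le W_n\le2C_h$. We have the identity

$$(p_{n+1}(h)-p_n(h))^2=W_{n+1}^2-W_n^2+2W_n(p_{n+1}(h)-p_n(h)).$$

Take expectations, use (4), and sum over $n<n_1$. The sum of the left sides is at most $4C_h^2+4C_h\sum_{n<n_1}Ee_n(h)$. Now integrate against $e^{-|h|}$. By dominated convergence, for each fixed $n_1$ and all sufficiently large $t$, uniformly in $x$,

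$$\sum_{n<n_1}E\|p_{n+1}-p_n\|^2\le C_1:=1+4\int C_h^2e^{-|h|}\,dh. \tag{5}$$

The constant $C_1$ does not depend on $n_1$.

Given $\varepsilon$ and $H$, choose $\rho>0$ so small that $2C_H\rho\le\varepsilon/3$, and that any $p\in\mathcal P$ within $\rho$ of a member of $\mathcal L$ differs from it by at most $\varepsilon/3$ for $|h|\le H$. Take $L,\eta$ from the Lemma, take an integer $n_0>C_1/\eta\rho$, and put $n_1=n_0L$. Applying the Lemma conditionally at stages $0,L,2L,\dots$ and using (5), we find

$$\eta\sum_{l<n_0}P[\operatorname{dist}(p_{lL},\mathcal L)\ge\rho]\le C_1 .$$

Hence $P[\operatorname{dist}(p_n,\mathcal L)\ge\rho]\le\rho$ for some $n<n_1$. Let $\sigma$ be the expected slope of the member of $\mathcal L$ nearest to $p_n$. Then $Ep_n(h)\ge\sigma h-2\varepsilon/3$ for $|h|\le H$. By (4), also $p_0(h)\ge Ep_n(h)-\varepsilon/3$ for these $h$, once $t$ is large. This proves Theorem 2.

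**5. Proof of Theorem 1.** It remains to identify the slope $\sigma$. For this we estimate increments over long intervals, of integer length $m$. Replacing $c$ by $0$ changes $f$ by a bounded amount, which does not affect these estimates. We therefore take $c=0$ until the last step of §6.

We begin with the inequality

$$R^\pi(x,u+m)-R^\pi(x,u)\le Ef(X_{N(u)+j},m)+\kappa(m),\qquad j=0,k,\quad u\ge0, \tag{1}$$

where $\kappa(m)=o(m)$ does not depend on $x,u,\pi$. To prove it, put $\tau=N(u)+j$ and $Y=S_\tau-u$. By (3.3), the left side is at most $k\beta+Ef(X_\tau,m-Y)$. If $b\ge0$, then $f(X_\tau,m-Y)\le f(X_\tau,m)$. If $\int G<\infty$, then replacing $m-Y$ by $m$ costs at most $C(1+E\min(Y,m))$. This is uniformly $o(m)$, since the variables $Y$ are tight by (3.4) and (3.5).

*Existence of $g$.* Fix $x$ and $\varepsilon>0$, and let $\bar g=\limsup f(x,t)/t$. Choose integers $t_l\to\infty$ and policies $\pi_l$ with $R^{\pi_l}(x,t_l)/t_l\to\bar g$. Let $u_l$ minimize

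$$R^{\pi_l}(x,u)-(\bar g-\varepsilon)u$$

over the integers $0\le u\le t_l$. The minimum is at most $C$, while the value at $t_l$ tends to infinity. By (3.2), $t_l-u_l\to\infty$.

Put $\tau_l=N(u_l)+k$, and let $\mu_l$ be the distribution of $X_{\tau_l}$ under $\pi_l$. By (1) and the choice of $u_l$, for each fixed $m$ and all large $l$,

$$\int f(y,m)\,\mu_l(dy)\ge(\bar g-\varepsilon)m-\kappa(m). \tag{2}$$

Condition (2.3), applied from stage $N(u_l)$, shows that the $\mu_l$ have uniformly integrable densities with respect to $\nu$. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(\nu)$ to some $\mu$. This $\mu$ satisfies (2) for every $m$. By Mazur's theorem, some finite convex combination $\sum\alpha_l\mu_l$ is within $\varepsilon$ of $\mu$ in the $L^1$ norm.

For each fixed $l$, (3.3) and (3.2) give

$$f(x,m)\ge\int f(y,m)\,\mu_l(dy)-\beta E\tau_l-C\big(1+E\min(S_{\tau_l},m)\big).$$

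The subtracted terms are $o(m)$, because $E\tau_l<\infty$ and $S_{\tau_l}$ is finite. Averaging with the weights $\alpha_l$, we obtain

$$\liminf_{m\to\infty} f(x,m)/m\ge\bar g-\varepsilon-C\varepsilon .$$

Thus $g(x)$ exists, and $|g|\le C$.

*Uniformity.* By (3.3) with $\tau=k$, together with (3.2) and (3.4),

$$f(x,t)/t=\sup_\pi E\,[f(X_k,t)/t]+o(1)$$

uniformly in $x$. The functions $f(\cdot,t)/t$ converge boundedly to $g$. By (2.3), $E|f(X_k,t)/t-g(X_k)|\to0$ uniformly in $x$ and $\pi$. Hence $f/t\to g$ uniformly.

*The upper estimate.* Dividing (1.1) by $t$ and letting $t\to\infty$, we get $g(x)\ge\int g(y)K(x,q;dy,ds)$ for every $q$. Consequently

$$Eg(X_\tau)\le g(x) \tag{3}$$

for every policy and every finite stopping time. Combine this with (1) for $j=0$ and with the uniform convergence. We obtain positive numbers $\varepsilon_m\to0$ such that

$$f(x,u+m)-f(x,u)\le m\,(g(x)+\varepsilon_m)\qquad\text{for all } x \text{ and all } u\ge0. \tag{4}$$

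**6. Proof of Theorem 1 (Continued).** For the lower estimate we cannot simply add time at the end of the period. By then an optimal policy may have moved to a state of smaller $g$, or started a very long operation. We shall make the comparison at an earlier stopping time.

Put

$$D(y,u)=g(y)-\frac{f(y,u+m)-f(y,u)}{m}.$$

Then

$$|D|\le3C,\qquad|D(y,u)-D(y,v)|\le2C(1+|u-v|)/m. \tag{1}$$

For fixed $m$, the average of $D(y,u)$ over the integers $0\le u\le t$ tends to $0$ as $t\to\infty$, because the sum telescopes. By (5.4), $D^+\le D+\varepsilon_m$ for $u\ge0$. Call an integer $u\ge0$ *good* if

$$\int D^+(y,u)\,\nu(dy)\le\sqrt{\varepsilon_m}. \tag{2}$$

By Markov's inequality, for large $t$ at most $2t\sqrt{\varepsilon_m}$ of the integers in $[0,t]$ fail to be good.

In the rest of this section, $o(1)$ denotes a quantity which tends to zero, uniformly in $x$, when first $t\to\infty$ and then $m\to\infty$.

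Choose $\pi$ with $R^\pi(x,t)\ge f(x,t)-1$. Let $\tau$ be the first $n$ for which either $S_n>t$ or $\lfloor t-S_n\rfloor$ is good. Put

$$A=\{S_\tau\le t\},\qquad Z=X_{\tau+k},\qquad U=t-S_{\tau+k}.$$

Every epoch before stage $\tau$ falls in one of the exceptional unit intervals. Hence

$$E(\tau+k)/t\le2C\sqrt{\varepsilon_m}+k/t=o(1). \tag{3}$$

If $\int G<\infty$, we have in addition $ES_{\tau+k}\le E(\tau+k)\int G$. In that case, therefore,

$$E|1-U^+/t|=o(1),\qquad P[A]=1-o(1). \tag{4}$$

We first show that little of $g$ has been lost by stage $\tau+k$. By (3.3),

$$f(x,t)\le1+\beta E(\tau+k)+Ef(Z,U).$$

Divide by $t$, and use (3) and the uniform convergence of $f/t$. The result is

$$g(x)\le E[g(Z)U^+/t]+o(1)\le E[g(Z)1_A]+o(1). \tag{5}$$

If $b\ge0$, the second inequality holds because $g\ge0$ and $U^+/t\le1_A$. If $\int G<\infty$, it follows from (4).

Now apply the right half of (3.3) at $t+m$ and the left half at $t$, both with the policy $\pi$ and the stopping time $\tau+k$. The two sums of returns differ in at most $k$ terms, since $S_n\le t$ for $n<\tau$. Thus

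$$f(x,t+m)-f(x,t)\ge E[f(Z,U+m)-f(Z,U)]-1-k\beta. \tag{6}$$

Off $A$, the expression in brackets is non-negative if $b\ge0$. If $\int G<\infty$, its contribution off $A$ is $m\cdot o(1)$, by (4). On $A$ we write it as $m(g(Z)-D(Z,U))$.

By (1) and the tightness of $S_{\tau+k}-S_\tau$,

$$E[D(Z,U)1_A]\le E\big[D^+(Z,\lfloor t-S_\tau\rfloor)1_A\big]+o(1).$$

On $A$ the integer $\lfloor t-S_\tau\rfloor$ is good, and it is known at stage $\tau$. Conditioning on that stage, we see from (2) and (2.3) that the last expectation is $o(1)$.

It follows from (5) and (6) that $f(x,t+m)-f(x,t)\ge m(g(x)-o(1))$. Together with (5.4), this gives

$$\lim_{m\to\infty}\ \limsup_{t\to\infty}\ \sup_x\Big|\frac{f(x,t+m)-f(x,t)}{m}-g(x)\Big|=0. \tag{7}$$

We now restore $c$, which leaves (7) valid. Let $\varepsilon,H>0$. Fix $m\ge H$ so large that the supremum in (7) is below $\varepsilon$ for all large $t$. Apply Theorem 2 on the range $|h|\le m$. The choices $h=m$ and $h=-m$ in (2.5) give $|\sigma-g(x)|\le2\varepsilon$. Hence, for all $x$ and all large $t$,

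$$f(x,t+h)-f(x,t)\ge hg(x)-(2H+1)\varepsilon,\qquad|h|\le H .$$

The same inequality at $t+h$, with increment $-h$, supplies the upper bound. This proves Theorem 1.

**7. Proof of Theorem 3.** Put $e(x,t)=f(x,t)-tg(x)$. For $u\ge0$ write $Z=X_{N(u)}$ and $Y=S_{N(u)}-u$. By (3.3),

$$f(x,t+u)=\sup_\pi E\Big[\sum_{n<N(u)}b_n+f(Z,t-Y)\Big],\qquad t\ge0. \tag{1}$$

Subtract this from the same formula at $t'\ge t$. Since $(t'-t)Eg(Z)\le(t'-t)g(x)$ by (5.3), we get

$$e(x,t'+u)-e(x,t+u)\le\sup_\pi E[e(Z,t'-Y)-e(Z,t-Y)]. \tag{2}$$

Suppose that $e$ is bounded for $t\ge0$, and let $e(\cdot,t_l)\to w$ along some sequence $t_l\to\infty$. By Theorem 1, $e(\cdot,t_l+h)\to w$ uniformly for bounded $h$. Moreover, $|e(Z,t_l-Y)|$ is at most a constant multiple of $1+Y$, and the $Y$ are uniformly integrable. Hence

$$\eta_l:=\sup_{x,u,\pi}E|e(Z,t_l-Y)-w(Z)|\to0 .$$

If $b=0$, then $g=0$ and $e$ is bounded everywhere, so that tightness of the $Y$ suffices here.

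In (2) take $t=t_l$ and $t'=t_j$, and let $j\to\infty$ with $u$ fixed. We obtain $e(x,t_l+u)\ge w(x)-\eta_l$ for every $u\ge0$. Therefore $\liminf_{t\to\infty}e(x,t)\ge w(x)$. This holds for every limit point $w$, and so $e$ converges.

Now let $Q$ be finite. We use the following result of [5] and [16]. For finitely many states and decisions, with finite positive mean durations, there are vectors $\gamma,v$ such that

$$\gamma(x)=\operatorname*{Max}_q\int\gamma(y)\,K(x,q;dy,ds),$$
$$v(x)=\operatorname*{Max}_q\Big[b(x,q)+\int\big(v(y)-s\gamma(y)\big)K(x,q;dy,ds)\Big], \tag{3}$$

where the second maximum is over the decisions attaining the first.

Since $Q$ is finite, $\phi(x,t)=t\gamma(x)+v(x)$ satisfies the first line of (1.1) for all $t\ge t_0$, if $t_0$ is large enough. Optional stopping then gives (1) for $\phi$, with $t=t_0$. Consequently

$$|f-\phi|(x,t_0+u)\le\sup_\pi E\,|f-\phi|(Z,t_0-Y).$$

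The right side is bounded in $u$, since $EY$ is. Thus $\gamma=g$ and $e$ is bounded, which completes the proof.

**8. Proof of Theorem 4.** The number $u_N$ is the maximal probability of landing exactly on a target at distance $N$, when the distribution of each step may be chosen in the light of the preceding steps.

Let $d_0=1$, let $d_1$ be a large integer, and let $d_{j+1}=d_j^{100}$ for $j\ge1$. For $j\ge1$, the *slow* distribution gives mass $d_j^{-2/3}$ to $d_j$, and the *fast* distribution gives it mass $d_j^{-1/20}$. Each puts its remaining mass, which exceeds $\frac12$, at $1$. Both means are infinite.

Fix $j\ge1$ and write $d=d_j$. Call a step *short*, *long* or *fatal* according as it is less than, equal to or greater than $d$. Short steps are at most $d^{0.01}$.

From the distance $d-1$, success requires at least $(d-1)d^{-0.01}$ consecutive short steps. Under either distribution a step is long with probability at least $d^{-2/3}$. Hence $u_{d_j-1}\to0$.

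Suppose instead that the distance lies in $[d^{1.4},d^{50}]$. We proceed in three phases, ignoring fatal steps for the moment.

(i) Use the slow distribution until the distance is at most $d^{1.4}$. It then exceeds $d^{1.4}-d$.

(ii) Continue until the residue of the distance modulo $d$ lies in $(d^{0.5}-d^{0.01},d^{0.5}]$. Long steps leave the residue unchanged, and short steps cannot pass over this interval. Thus the short steps required have total length at most $d$. The expected number of long steps meanwhile is at most $2d^{1/3}$. Except with probability $4d^{-1/15}$, there are at most $\frac12d^{0.4}$ of them, and the distance stays positive.

(iii) The distance is now $nd$ plus the residue, with $n\le d^{0.4}$. Use the fast distribution until $n$ long steps have occurred. The expected number of steps is at most $d^{0.45}$. Except with probability $4d^{-0.04}$, the short steps among them total at most $\frac14d^{0.5}$.

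The probability of a fatal step is at most $2d^{50-200/3}$ in the first two phases and $2d^{0.45-5}$ in the third. Therefore, with probability $1-O(d^{-0.04})$, we finish at a distance in $[\frac12d^{0.5},d^{0.5}]$.

If $j\ge2$, this interval lies in $[d_{j-1}^{1.4},d_{j-1}^{50}]$, and we repeat the procedure with $j-1$. After the procedure for $j=1$, we use the slow distribution, which reaches the target by unit steps except with probability $2d_1^{-1/6}$. Adding the probabilities of failure, we find $u_N\ge1-O(d_1^{-0.04})$ for every $N=d_j^2$, $j\ge1$. This proves Theorem 4.

**9. Discussion.** *The lattice condition.* Let $X$ have $M$ elements, let $Q$ be a compact metric space, and let $K$ be weakly continuous in $q$. Then the process is lattice if and only if some stationary policy has a recurrent class $J$ on which, almost surely,

$$\theta(x)+s-\theta(y)\in\lambda\mathbb Z \tag{1}$$

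for some $\theta$ and some proper subgroup $\lambda\mathbb Z$.

Such a class clearly gives (2.2). Conversely, take $L=M$ and $\varepsilon\to0$ in (2.2). Along a subsequence, $\theta$ converges modulo $\lambda$, and the distributions of $(X_n,q_n)$ converge for $n\le M$. In the limit, each of the first $M$ transitions satisfies (1). Let $J_n$ be the set of states having positive limiting probability at some stage up to $n$. Then $J_n=J_{n+1}$ for some $n<M$. Each state of $J_n$ thus has a decision which satisfies (1) and stays in $J_n$, and the assertion follows.

For finite $X$ and $Q$ with finite means, the non-lattice condition is *necessary* if (2.4) is to hold for all $b,c$ allowed by (2.1a). To see this, call the decisions of the above policy on $J$ distinguished.

If $\mathbb T=\mathbb Z$, give these decisions the return $0$ and all others the return $-1$. Let $c(x,t)$ be the indicator of $t+\theta(x)\in\lambda\mathbb Z$. On $J$, $f$ equals this indicator for all $t$, and (2.4) fails.

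If $\mathbb T=\mathbb R$, give the distinguished decisions the return $-1$ and all others the return $-B$. Let $\phi$ be the return of the distinguished policy on $J$, extended to the other states by its value at one fixed state of $J$. Passages within $J$ have finite mean length and duration, so that $|\phi(x,t)-\phi(y,u)|\le C'(1+|t-u|)$. For large $B$, therefore, $\phi$ is a supersolution of (1.1), and $f=\phi$ on $J$. But there $g<0$, while $\phi(x,\cdot)$ is constant on arbitrarily remote open intervals of length $\lambda/M$. Again (2.4) fails.

*Costs.* The moment condition in Theorem 1 cannot be omitted when $b\le0$. Take two states and $b=-1$, and let every duration contain an independent exponential time of mean $1$. The second state is absorbing. In the first state, decision $j$ leads with probability $p_j$ to the second state, with an additional delay $L_j$, and otherwise leaves the state unchanged. Choose $p_j\downarrow0$ and $L_j\uparrow\infty$ so that $p_jL_j\to\infty$ and $p_{j+1}L_j\to0$. The process satisfies (2.1) and is non-lattice.

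Using decision $j$ throughout, we see that $|f(1,L_j)|\le1/p_j=o(L_j)$. On the other hand, let $t_j=(L_j/p_{j+1})^{1/2}$. Under any policy, the probability of starting a delay longer than $L_j$ by time $t_j$ tends to zero, and $L_j=o(t_j)$. Hence $f(1,t_j)/t_j\to-1$, so that even $f/t$ fails to converge.

*Interlinked systems.* Majorization may be replaced by the hypothesis that $f/t$ converges uniformly to a constant $r$, provided that $\int G<\infty$. Indeed, with $c=0$, (3.3) gives

$$f(x,u+m)=\sup_\pi\big[R^\pi(x,u)+Ef(Z,m-Y)\big]$$

in the notation of §7. The last expectation is $mr+o(m)$ uniformly. This yields (6.7), and for a non-lattice process Theorem 2 then gives (2.4), on an arbitrary Borel state space.

*The value of $g$.* For a single state and $b\ge0$, as in (1.2), we have

$$g=\lim_{m\to\infty}r_m,\qquad r_m=\sup_q\frac{b(q)}{E_q\min(s,m)}. \tag{2}$$

For, with $c=0$, Wald's identity for the truncated durations gives $tr_t\le f(t)\le(t+m)r_m$.

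We have obtained no rate of convergence in (2.4), and in continuous time we have not treated returns of both signs.

**10. A Dynamic Programming Process.** Consider the machine of [2], which has several sources of failure and finitely many states. In each state one chooses among finitely many ways of producing, inspecting and replacing. Let each operation now take a random time of finite variance, not identically zero. Let its expected cost, including the value of lost production, be charged when it begins. The least expected cost of running the machine for a time $t$ is then $-f(x,t)$, where $f$ satisfies (1.1) with $b\le0$ and $c=0$.

Suppose that no stationary policy has a lattice recurrent class. This is so, for example, if all durations have densities. By Theorem 3, (2.6) holds, whether or not the system is interlinked. Inserting it in (1.1), we find that the loss from using the decision $q$ at $(x,t)$ is

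$$t\Big[g(x)-\int g(y)\,dK\Big]+\Big[w(x)-b(x,q)-\int\big(w(y)-sg(y)\big)\,dK\Big]+o(1). \tag{1}$$

Since there are finitely many decisions, both brackets vanish for every decision which is optimal at a sufficiently large $t$.

For a stationary policy composed of such decisions, $tg+w$ satisfies the corresponding linear equation. The last argument of §7 shows that its return is $tg+O(1)$. Thus, once the period is long enough, any choice of optimal first decisions defines a steady state policy whose total expected cost stays within a bounded amount of the minimum, over periods of every length.
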